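# ON THE PRICE OF QUADRATIC TERMINATION FOR EXACT LINESEARCH QUASI-NEWTON METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many quasi-Newton updates reproduce the method of conjugate gradients on a quadratic function, and they contain free parameters that have no effect on the iterates there. We ask whether this freedom can carry the $\sqrt\kappa$ complexity of conjugate gradients over to nonquadratic functions, and show that it cannot.

We consider all exact linesearch methods that choose their directions from the values and gradients at their iterates, agree with conjugate gradients when started on a quadratic, and minimize a quadratic in $n$ steps from whatever state they are in. Memory and work are unrestricted. For $n\ge4$ and all sufficiently large $\kappa$, we construct one strongly convex function, with Lipschitz gradient and condition number at most $\kappa$, on which all these methods generate the same iterates and need $\Omega(\kappa\log(1/\varepsilon))$ iterations. The constant depends only on $n$. A scaled BFGS method attains this order. For the usual positive definite updates, including the rank-one family of Forsgren and Odland under any parameter rule, the constant is absolute.

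For $n\ge2$, the construction also gives a nonsmooth strongly convex function on which all these methods converge to a nonoptimal point.

## 1 Introduction

We study exact linesearch methods for the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x),\tag{P}$$

where $f$ belongs to the class $\mathcal F_{\mu,L}$ of $\mu$-strongly convex functions with $L$-Lipschitz gradient. We write $\kappa=L/\mu$, and $f_*$ is the optimal value. The iterate, function value, gradient and search direction at iteration $k$ are $x_k$, $f_k$, $g_k$ and $p_k$.

If $f$ is quadratic, the method of conjugate gradients (CG) terminates in $n$ steps, and it reduces $f_k-f_*$ by a factor $\varepsilon$ in $O(\sqrt\kappa\log(1/\varepsilon))$ steps. Nesterov's method [18] retains the second property on all of $\mathcal F_{\mu,L}$. Quasi-Newton methods, in which $B_kp_k=-g_k$, were designed around the first.

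Kolda, O'Leary and Nazareth [13] and Forsgren and Odland [10] characterized the quasi-Newton methods whose directions are parallel to those of CG on a quadratic. Forsgren and Odland found that even symmetric rank-one updates leave a free parameter:

$$B_{k+1}=B_k-\frac{(\gamma_kg_{k+1}-g_k)(\gamma_kg_{k+1}-g_k)^T}{(\gamma_k-1)\,p_k^Tg_k}.\tag{1}$$

Under exact linesearch the Broyden parameter is irrelevant on every function, by Dixon's theorem [8]. In contrast, $\gamma_k$ rescales the secant condition and does change the iterates on nonquadratic functions. One may therefore hope that a good rule for $\gamma_k$, or for the parameters of a more elaborate update, retains both properties of CG.

We show that there is no such rule. The obstruction is quadratic termination itself, in the form in which quasi-Newton methods have it, namely from every iterate. We call methods of this kind *QT-methods* (Definition 2). For $n\ge4$ and $\kappa\ge\kappa_n$, we construct a single $f\in\mathcal F_{\mu,L}$ on which all QT-methods generate the same iterates, with

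$$f_k-f_*\ \ge\ \tfrac13\,e^{-C_nk/\kappa}\,(f_0-f_*)\qquad\text{for all }k\ge0.\tag{2}$$

One QT-method satisfies $f_k-f_*\le(1-1/\kappa)^k(f_0-f_*)$ on the whole class. The best worst-case complexity of a QT-method is therefore of the same order as that of steepest descent.

Earlier results concern particular methods. Slow examples for nonlinear CG formulas are given by Nemirovski and Yudin [17] and by Das Gupta et al. [6]. For BFGS with exact linesearch, Jin, Jiang and Mokhtari [12] prove a linear rate of order $\kappa^{-3/2}$, which improves to order $\kappa^{-1}$ and then becomes superlinear if the Hessian is Lipschitz. Ding et al. [7] prove a sharp bound on the smallest gradient norm of BFGS. Their example is a quadratic on which BFGS coincides with CG, so it does not rule out acceleration. Xie [25] studies convergence and failure of BFGS on nonsmooth convex functions. We know of no earlier lower bound that covers arbitrary parameter rules and unlimited memory.

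Our starting point is an observation used by Powell [22]: in two variables, exact linesearch and conjugacy determine the directions, whatever the update. Prescribing the iterates first and interpolating a function afterwards is also an established technique [5, 15, 16, 22, 26]. We identify trajectories in $n$ variables that are independent of the method in the same way, and we show that they can be steered while remaining consistent with convexity.

Section 2 defines the class of methods. Section 3 introduces the trajectories that all of them must follow, and Section 4 shows how to steer these. The complexity bounds are proved in Section 5. Section 6 treats preconditioning, and Section 7 concludes.

## 2 Background

We write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Methods are run on strongly convex functions that are differentiable at the iterates.

**Definition 1 (Exact linesearch method).** An *exact linesearch method* is a rule that computes a direction $p_k$, with $g_k^Tp_k\ne0$, from the triples $(x_j,f_j,g_j)$, $j\le k$. The next iterate minimizes $f$ on the line $x_k+\mathbb Rp_k$. The method stops if $g_k=0$.

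The rule may use any amount of memory and work. It does not see trial points inside the linesearch.

**Definition 2 (QT-method).** An exact linesearch method on $\mathbb R^n$ is a *QT-method* if the following hold.

1. When it is started on a strictly convex quadratic, its directions are parallel to those of CG.
2. Let $x_l$ be any iterate of any run, and let $Q$ be a strictly convex quadratic with value $f_l$ and gradient $g_l$ at $x_l$. If the run is continued on $Q$, it reaches the minimizer of $Q$ in at most $n$ further iterations.

By the Fletcher–Reeves recursion, the CG direction is a positive multiple of

$$-\sum_{j=0}^k\frac{g_j}{\|g_j\|^2}.\tag{3}$$

Suppose that a fixed update formula preserves positive definiteness and reproduces preconditioned CG for every initial matrix, as in [10]. It then gives a QT-method, since $B_l$ can be regarded as a new initial matrix. The next proposition records, by the standard hereditary argument, that parameters may also depend on the entire history.

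**Proposition 1.** *Let $B_0=I$ and $B_kp_k=-g_k$. Assume that each $B_{k+1}$ is symmetric positive definite and that, for some $\chi_k>0$,*

$$\operatorname{range}(B_{k+1}-\chi_kB_k)\subseteq\operatorname{span}\{g_k,g_{k+1}\},\qquad B_{k+1}s_k\in\operatorname{span}\{y_k\}.\tag{4}$$

*Then the method is a QT-method.*

*Proof.* Continue the run from iteration $l$ on a quadratic with Hessian $H$. Assume inductively that $g_k^Ts_j=0$ and that $B_ks_j$ is parallel to $y_j=Hs_j$, for $l\le j<k$. Then $p_k^THs_j$ is a multiple of $p_k^TB_ks_j=-g_k^Ts_j=0$, and hence $g_{k+1}^Ts_j=0$. The symmetric matrix $B_{k+1}-\chi_kB_k$ therefore annihilates $s_j$. Together with (4) and the exact linesearch, this completes the induction. The steps are thus conjugate, which proves property 2.

For $l=0$, (4) also gives $p_k\in\operatorname{span}\{g_0,\dots,g_k\}$. In this space the CG direction is, up to scaling, the only direction conjugate to the earlier ones. This proves property 1. ∎

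Condition (4) holds for (1), since $B_{k+1}p_k=\gamma_ky_k/(\gamma_k-1)$ on any function. It also holds for the Broyden class, the symmetric Huang family [11] and the self-scaling updates [21]. Positive definiteness serves only to make $B_k$ nonsingular and $g_k^Tp_k\neq0$. Our results therefore apply to SR1 and other indefinite members up to their first breakdown.

For data $(x_k,f_k,g_k)$, put

$$D(i,k)=f_i-f_k-g_k^T(x_i-x_k).$$

Taylor, Hendrickx and Glineur [24, Theorem 4] show that finite data are interpolated by some $f\in\mathcal F_{\mu,L}$ if and only if, for all $i$ and $k$,

$$D(i,k)\ge\frac{\frac1L\|g_i-g_k\|^2+\mu\|x_i-x_k\|^2-\frac{2\mu}L(g_i-g_k)^T(x_i-x_k)}{2(1-\mu/L)}.$$

Since $(g_i-g_k)^T(x_i-x_k)=D(i,k)+D(k,i)$, a sufficient condition when $L\ge2\mu$ is

$$D(i,k)\ge\mu\|x_i-x_k\|^2+\tfrac1L\|g_i-g_k\|^2\qquad\text{for all }i,k.\tag{5}$$

Condition (5) also suffices for countable data, by the Arzelà–Ascoli theorem applied to the gradients of the finite interpolants.

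## 3 Trajectories common to all QT-methods

Throughout, $n\ge2$.

**Definition 3 (Rigid trajectory).** A sequence $g_0,g_1,\dots$ in $\mathbb R^n$ is *rigid* if any $n$ consecutive terms are linearly independent and $g_{k+n}$ is a multiple of $g_{k+1}-g_k$ for all $k$. Define $q_j$ by

$$g_j^Tq_j=-1,\qquad g_k^Tq_j=0\quad(j<k<j+n).$$

Given $x_0$, $f_0$ and numbers $\sigma_j>0$, the corresponding *rigid trajectory* is

$$x_{j+1}=x_j+\sigma_jq_j,\qquad f_{j+1}=f_j-\tfrac12\sigma_j.$$

Put $a_{kj}=-g_k^Tq_j$. For $j-n<k<j$, the vector $y_k$ is parallel to $g_{k+n}$ and hence orthogonal to $q_j$. Therefore

$$a_{kj}=1\quad(j-n<k\le j),\qquad a_{kj}=0\quad(j<k<j+n).\tag{6}$$

In particular, $q_j$ is determined by $g_{j-n+1},\dots,g_j$ when $j\ge n-1$.

**Proposition 2.** *Consider a rigid trajectory in which $g_0,\dots,g_{n-1}$ are mutually orthogonal. Let $f$ be strongly convex, with $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$ for all $k$. Then every QT-method started at $x_0$ generates the iterates $x_k$.*

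*Proof.* We first show that any $n$ consecutive triples come from a quadratic. Fix $l$ and put $k=l+n-1$. Let $Z$ have columns $q_l,\dots,q_k$, and let $Y$ have columns $y_l/\sigma_l,\dots,y_{k-1}/\sigma_{k-1},-g_k$. By (6), $Z^TY$ is diagonal with positive entries. Hence $H=YZ^{-1}$ is symmetric positive definite.

Let $Q_l$ be the quadratic with Hessian $H$ that has value $f_l$ and gradient $g_l$ at $x_l$. For $l\le j<k$ we have $Hs_j=y_j$ and $s_j^Ty_j=-g_j^Ts_j=\sigma_j$. So $Q_l$ has value $f_j$ and gradient $g_j$ at $x_j$ for $l\le j\le k$, and its minimizer is $x_k+q_k$. Since $g_{j+1}^Ts_j=0$, an exact linesearch from $x_j$ along $q_j$ gives $x_{j+1}$. This holds on $f$ for every $j$, and on $Q_l$ for $l\le j<k$.

Assume now that the method has generated $x_0,\dots,x_k$. It suffices to show that $p_k$ is parallel to $q_k$.

If $k\le n-1$, the method has seen the same data as it would on $Q_0$. So $p_k$ is parallel to (3), which equals $q_k$ by (6) and the orthogonality assumption.

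If $k\ge n$, put $l=k-n+1$. The method has seen the same data as if the run had been continued on $Q_l$ from iteration $l$. It has used $n-1$ iterations, so the next one must reach $x_k+q_k$. ∎

It remains to find a slow rigid trajectory that satisfies (5). By definition,

$$D(i,k)=\sum_{j=i}^{k-1}\sigma_j\left(\tfrac12-a_{kj}\right)\quad(i<k),\qquad D(i,k)=\sum_{j=k}^{i-1}\sigma_j\left(a_{kj}-\tfrac12\right)\quad(i>k).\tag{7}$$

Let $d=n-1$. We use gradients of the form $g_k=G_k(v_k,1)$, with *magnitude* $G_k>0$ and *slope* $v_k\in\mathbb R^d$. In terms of the *ratios* $r_k=G_{k+1}/G_k\ne1$, rigidity means that

$$v_{k+n}=v_{k+1}+\frac{v_k-v_{k+1}}{1-r_k}.\tag{8}$$

A *simplex* is an ordered list of $n$ affinely independent points of $\mathbb R^d$. Any initial simplex and any ratios in $(0,\infty)\setminus\{1\}$ generate a rigid sequence. If $\beta_j$ is the barycentric coordinate of the vertex $v_j$ in the simplex $(v_j,\dots,v_{j+n-1})$, then

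$$(v,1)^Tq_j=-\frac{\beta_j(v)}{G_j},\qquad a_{kj}=\frac{G_k}{G_j}\,\beta_j(v_k).\tag{9}$$

Note that (8) and the numbers $a_{kj}$ are unchanged if an invertible affine map is applied to the slopes.

## 4 Results on rigid trajectories

The trajectory will visit a long sequence of points on a paraboloid. Near each point it takes a bounded number of very short steps, which turn the search direction toward the next point. We first show how to turn.

### 4.1 Steering the gradients

A *gate* $\Gamma=(W,h)$ consists of points $W=(w_0,\dots,w_{n-2})$ that span an affine hyperplane of $\mathbb R^d$, and a vector $h$ not parallel to that hyperplane. Let $t_\Gamma$ be the affine function that vanishes on $W$ and equals $1$ at $w_0+h$. We associate two simplices with the gate:

$$V^+(\Gamma)=(w_0,\dots,w_{n-2},w_0+h),\qquad V^-(\Gamma)=(v'_0,\dots,v'_{n-1}),$$

where $v'_{n-1}=w_0-h$ and $v'_i=\frac12(w_i+v'_{i+1})$ for $i\le n-2$.

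A *passage* from $\Gamma$ to $\Gamma'=(W',h')$ is a finite sequence $(v_k,G_k)$, $0\le k\le N$, that satisfies (8), begins with $V^+(\Gamma)$, ends with $V^-(\Gamma')$, and has its last $n-1$ ratios equal to $\frac12$. If a passage is followed by the ratio $r_N$, then (8) shows that

$$(v_{N+1},\dots,v_{N+n})=V^+\Big(W',\frac{h'}{r_N-1}\Big).\tag{10}$$

Consequently, (9) gives

$$a_{kN}=-\frac{G_k}{G_N}\,t_{\Gamma'}(v_k)\qquad\text{for all }k.\tag{11}$$

**Lemma 1.** *Let $\Omega\subseteq\mathbb R^d$ be open and convex, and let $\bar\Gamma$ and $\bar\Gamma'$ be gates. Assume that the vertices of $V^+(\bar\Gamma)$ lie in $\Omega\cap\{t_{\bar\Gamma'}<0\}$ and those of $V^-(\bar\Gamma')$ lie in $\Omega\cap\{t_{\bar\Gamma}>0\}$.*

*Then there are $N$, $\delta_0>0$ and neighborhoods of the two gates with the following property. For all $\Gamma,\Gamma'$ in these neighborhoods and all $\delta\in(0,\delta_0]$, there is a passage from $\Gamma$ to $\Gamma'$ with $G_N=\delta G_0$ such that, for $0\le k\le N$,*

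- *(a) $v_k\in\Omega$ and $t_\Gamma(v_k)\ge0$;*
- *(b) $G_k\ge G_N$ and $a_{kN}\ge1$;*
- *(c) $a_{kj}\le\frac14$ for $0\le j<k$.*

*For fixed $\delta$, the ratios lie in a compact subset of $(0,\infty)\setminus\{1\}$ that is independent of $\Gamma$ and $\Gamma'$.*

*Proof.* Store $v_k$ in slot $k\bmod n$, and denote the contents of the slots by $\pi_0,\dots,\pi_{n-1}$. Recursion (8) visits the slots cyclically and performs the move

$$\pi_i\leftarrow\pi_{i+1}+\lambda(\pi_i-\pi_{i+1}),\qquad\lambda=\frac1{1-r}.$$

We use two kinds of moves. A *flip* has $r>1$, so $\lambda$ is an arbitrary negative number. For small $|\lambda|$, it places $\pi_i$ close to $\pi_{i+1}$. An *idle* move has $r$ small. We first set $r=0$ in idle moves, so that they change nothing.

*Leaving the first hyperplane.* Initially $t_{\bar\Gamma}$ vanishes in slots $0,\dots,n-2$ and is positive in slot $n-1$. In sweep $s=1,\dots,n-1$, flip slot $n-1-s$ with small $|\lambda|$, and let the other moves be idle. Each flip makes $t_{\bar\Gamma}$ positive in one more slot. All points stay in $\Omega\cap\{t_{\bar\Gamma'}<0\}$, and they end in the open convex set

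$$U=\Omega\cap\{t_{\bar\Gamma'}<0\}\cap\{t_{\bar\Gamma}>0\}.$$

In these sweeps, an idle move is applied to a point on the hyperplane only when the next slot also holds a point on the hyperplane. One more flip, if needed, gives the simplex the orientation of $V^-(\bar\Gamma')$.

*Reaching the target.* Let $\mathcal S$ be the manifold of simplices with this orientation and with vertices in $U$. It is connected, because a simplex can be shrunk, translated in $U$, and deformed along a path of matrices with positive determinant.

Consider on $\mathcal S$ the vector fields $X_{ij}=(\pi_i-\pi_j)\cdot\partial/\partial\pi_i$. For distinct $i,j,l$ we have $[X_{ij},X_{jl}]=X_{il}-X_{ij}$. Hence the cyclic fields $X_{i,i+1}$ generate all $X_{ij}$, and these span every tangent space. The Chow–Rashevskii theorem [4, 23] states that any two points of a connected manifold are joined by a finite concatenation of flows of such a bracket-generating family, with times of either sign.

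We can choose a concatenation to $V^-(\bar\Gamma')$ whose endpoint is a submersion in the flow times, by Krener's argument [14]. Take a concatenation whose endpoint map has maximal rank. Its image is locally a submanifold. Every $X_{i,i+1}$ is tangent to it, since otherwise appending a flow would increase the rank. The brackets are then tangent too, so the rank is full. Appending a concatenation that leads to the target preserves the rank.

The flow of $X_{i,i+1}$ for time $s$ is the move with $\lambda=e^s$. It is the composition of two flips of slot $i$, with factors $-\lambda_0$ and $-e^s/\lambda_0$. For small fixed $\lambda_0>0$, the intermediate point lies in $U$. We schedule all these flips with idle moves in between, so that no two flips are consecutive. We finish with a complete idle sweep, followed by the $n-1$ ratios $\frac12$.

*Making the idle ratios positive.* Give the last idle move the ratio $\epsilon'$ and the others the ratio $\epsilon$. The final simplex is a smooth function of $\Gamma$, $\epsilon$, $\epsilon'$ and the flow times. By the implicit function theorem, the times can be chosen continuously in $(\Gamma,\Gamma',\epsilon,\epsilon')$ near $(\bar\Gamma,\bar\Gamma',0,0)$ so that the final simplex is exactly $V^-(\Gamma')$. Let $0<\epsilon'\le\epsilon$.

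The strict inequalities above persist. The points that were on the first hyperplane remain exactly on $\{t_\Gamma=0\}$. This proves (a). Moreover, $-t_{\Gamma'}(v_k)$ is bounded below and $\beta_j(v_k)$ is bounded, uniformly as $\epsilon\to0$.

Any $n$ consecutive ratios include an idle one, so $G_k/G_j=O(\epsilon)$ for $k\ge j+n$. For small $\epsilon$, (6) and (9) now give (c), and (11) gives (b) for $k\le N-n$. For the last $n$ indices, (b) follows from (6) and the ratios $\frac12$.

Fix such an $\epsilon$. Then $G_N/G_0$ is $\epsilon'$ times a continuous factor lying between two positive constants. By the intermediate value theorem, every sufficiently small $\delta$ is attained, with $\epsilon'$ bounded below in terms of $\delta$. ∎

### 4.2 Following a path

**Definition 4 (Admissible path).** A finite or infinite sequence $u_0,u_1,\dots$ in the ball $\|u\|\le3$ of $\mathbb R^d$, with at least three edges, is *admissible* if the following hold. Its edges are $u_{m+1}-u_m=\ell_m\nu_m$, where $\ell_m>0$, $\nu_m$ is a signed coordinate vector, and $\ell_{m+1}/\ell_m\in\{\frac12,1,2\}$. In addition,

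$$(u_l-u_m)^T(u_l-u_{m+1})\ge\tfrac13\max\{\|u_l-u_m\|^2,\|u_l-u_{m+1}\|^2\}\quad(l\ne m,m+1),\tag{12}$$

$$\sum_{i=l}^{m-1}\ell_i^2\le2^{22}\,\|u_l-u_m\|^2\quad(l<m).\tag{13}$$

If the path ends at $u_{\bar m}$, we put $\ell_{\bar m}=\ell_{\bar m-1}$. Condition (12) implies that $\nu_{m+1}\ne-\nu_m$. It also implies that the two distances in (12) differ by a factor of at most 3, so that

$$\|u_l-u_m\|\ge\ell_m/4\qquad(l\ne m).\tag{14}$$

Let $\eta=2^{-26}$. For each signed coordinate vector $\nu$, fix $d$ affinely independent points $\hat W(\nu)$ in $\nu^\perp$, of norm at most $\eta$. Define

$$b_m=\tfrac12(u_m+u_{m+1}),\qquad W_m=b_m+\ell_m\hat W(\nu_m),\qquad\Gamma_m=(W_m,\eta\ell_m\nu_m).$$

We lift the path to the points $z_m=(u_m,-\frac12\|u_m\|^2)$, as is customary for Voronoi diagrams [9].

In the next proposition, the indices are divided into consecutive nonempty finite *blocks*, numbered $m=1,2,\dots$. For a finite path, blocks $1,\dots,\bar m-1$ contain the indices $0,\dots,K-1$. Block $\bar m$ then consists of the index $K$, for which only $x_K$ and $f_K$ are specified. For an infinite path, $K=\infty$.

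**Proposition 3.** *There are positive constants $c$, $C$, $\delta$ and $\bar r<1$, depending only on $n$, such that for every admissible path and every $r\in[0,\bar r]$ there is a rigid trajectory with the following properties.*

- *(a) $G_k\ge1$ and $\|g_k\|\le C$ for $k<K$, and $\|x_i-z_l\|\le C\ell_l$ for $i$ in block $l$.*
- *(b) $D(i,k)\ge c(\|x_i-x_k\|^2+\ell_l^2)$ for $i$ in block $l$, $k<K$ and $k\ne i$.*
- *(c) The first $n$ slopes are $V^+(W_0,\eta\ell_0\nu_0/(1-r))$, and $G_0=1/\delta$.*
- *(d) If the path is finite, the gradients end with a passage to $\Gamma_{\bar m-1}$, and*

$$G_{K-1}=1,\qquad f_{K-1}-f_K=\tfrac12\eta\ell_{\bar m-1}^2,\qquad f_0-f_K\le\tfrac9{16}\eta\sum_{m=1}^{\bar m-1}\ell_m^2.$$

*Proof.* We call $(v-u_m)/\ell_m$ the *local coordinates* at $u_m$.

*Step 1: the gradients.* Let $\Omega_m$ be the set of points at distance less than $\ell_m/48$ from the segment $[b_{m-1},b_m]$. Since

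$$\nu_m^T(b_m-b_{m-1})\ge\ell_m/2,\qquad\nu_{m-1}^T(b_m-b_{m-1})\ge\ell_{m-1}/2,$$

Lemma 1 applies to $\Omega_m$, $\Gamma_{m-1}$ and $\Gamma_m$. We call the resulting passages *wide*. In local coordinates there are only finitely many instances. We fix compact neighborhoods for each of them and a common $\delta_0$.

A wide passage reduces the magnitude, which must be restored. A single large ratio does this, but by (10) it flattens the simplex. We use a second passage to undo the flattening.

For each $\nu$, apply Lemma 1 to the gates $(\hat W(\nu),\nu)$ and $(\hat W(\nu)+2\nu,\nu)$ in the cylinder

$$\{v:\ \|v-(\nu^Tv)\nu\|<2\eta,\ -1<\nu^Tv<2\}.$$

Fix one passage for each $\nu$, with a common value $\delta_1=G_N/G_0$. Compress the passage for $\nu_m$ by a factor $\zeta$ along $\nu_m$, scale it by $\ell_m$, and translate it by $b_m$. The result is a *thin* passage from $(W_m,\zeta\ell_m\nu_m)$ to $(W_m+2\zeta\ell_m\nu_m,\zeta\ell_m\nu_m)$. By affine invariance, its ratios do not depend on $\zeta$.

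Suppose that a wide passage ends at $\Gamma_m$ with magnitude 1. Continue with the ratio $1+\eta/\zeta$, the thin passage, and the ratio $1+\zeta/\eta$. By (10), the pieces fit together. They lead to the simplex $V^+(W_m+2\zeta\ell_m\nu_m,\eta\ell_m\nu_m)$, whose first magnitude is

$$1/\delta:=\delta_1(1+\eta/\zeta)(1+\zeta/\eta).$$

Fix $\zeta\le\eta$ so small that this gate is interior to the neighborhood of $\Gamma_m$, that $\delta\le\delta_0$, and that $\delta_1(1+\eta/\zeta)\ge1$. The next wide passage can then be chosen to end with magnitude 1. Fix $\bar r$ so small that the gates in (c) lie in the neighborhood of $\Gamma_0$.

Block $m$ consists of the thin passage at $b_{m-1}$ followed by the wide passage in $\Omega_m$. Block 1 has only the wide passage, started as in (c).

In Step 3 we will apply a small shear $v\mapsto v+\psi(v)\nu_m$ to the gates and the thin passage at $b_m$. Here $\psi$ is affine and constant along $\nu_m$. The construction works for all shears sufficiently close to the identity in local coordinates. For these, the thin passage of block $m$ stays within $10\eta\ell_m$ of $b_{m-1}$, so all slopes of block $m$ lie in $\Omega_m$.

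The blocks have bounded length, and their ratios lie in a fixed compact subset of $(0,\infty)\setminus\{1\}$. Their simplices are therefore uniformly nondegenerate in local coordinates. With Lemma 1(b) and (9), we obtain $1\le G_k\le C$ and

$$|(v,1)^Tq_j|\le C\big(1+\|v-u_m\|/\ell_m\big)\qquad(j\text{ in block }m,\ v\in\mathbb R^d).\tag{15}$$

These constants are independent of the shears, and of the parameter $\tau$ introduced next.

*Step 2: steps within a block.* By (15), there is a constant $A$ with $|a_{kj}|\le A$ whenever $j$ and $k$ are in the same block. Put $\xi=1/(20(A+1))$, and let $\tau>0$ be small. In block $m$, give the successive steps within each passage the values $\sigma_j=\tau\ell_m^2\xi,\ \tau\ell_m^2\xi^2,\dots$. Give the step $j_0$ from the thin to the wide passage the value $\sigma_{j_0}=\tau\ell_m^2$.

For distinct $i$ and $k$ in the block, (7) gives the following.

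- If $i<k$ lie in the same passage, then $D(i,k)\ge\sigma_i/4$ by Lemma 1(c).
- If $i>k$ lie in the same passage, the term $j=k$ equals $\sigma_k/2$. By the choice of $\xi$, $D(i,k)\ge\sigma_k/4$.
- If they lie in different passages, the sum contains the term $j_0$. We have $a_{kj_0}\ge1$ for $k$ in the thin passage, by Lemma 1(b). We have $a_{kj_0}\le0$ for $k$ in the wide passage, by Lemma 1(a) and (11). So this term is at least $\sigma_{j_0}/2$, and $D(i,k)\ge\sigma_{j_0}/4$.

Hence $D(i,k)\ge c\tau\ell_m^2$ within block $m$. By (15), any sum $\Delta$ of steps within block $m$ satisfies

$$|(v,1)^T\Delta|\le C\tau\big(\ell_m^2+\ell_m\|v-u_m\|\big)\qquad(v\in\mathbb R^d).\tag{16}$$

In particular, $\|\Delta\|\le C\tau\ell_m$.

*Step 3: steps between blocks.* Let $\Delta_m$ be the sum of all steps within block $m$, with $\Delta_0=0$. We start at $x_0=z_1$. To keep the $\Delta_m$ from accumulating, we want the step that leaves block $m$ to be

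$$\bar s_m=z_{m+1}-z_m-\Delta_{m-1}.$$

Block $m$ then starts at $z_m+\Delta_{m-1}$. Note that $\bar s_m$ is known before the wide passage of block $m$ is chosen.

We have $(v,1)^T(z_{m+1}-z_m)=\ell_m\nu_m^T(v-b_m)$. By (16), there is a shear $S_m$, within $O(\tau)$ of the identity in local coordinates, such that

$$(S_mv,1)^T\bar s_m=\alpha_m\ell_m\nu_m^T(v-b_m),\qquad\alpha_m=1+O(\tau).$$

Use this shear at $b_m$. If $N$ is the last index of block $m$, then $G_N=1$, and (9) gives $\bar s_m=\alpha_m\eta\ell_m^2q_N$. So $\sigma_N=\alpha_m\eta\ell_m^2$ produces the desired step.

On the last edge of a finite path we omit the correction, so that the shear is the identity and $\alpha_m=1$. In all cases, $x_i-z_l$ satisfies (16), with $l$ in place of $m$, for $i$ in block $l$. This proves (a), (c) and, for small $\tau$, (d).

*Step 4: pairs in different blocks.* Let $k$ be in block $m$ and $i$ in block $l\ne m$. Put $R=\|u_l-u_m\|$ and $F_m=-\frac12\eta\sum_{j<m}\ell_j^2$. By (13), (14) and (16),

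$$D(i,k)=F_l-F_m+G_k\,\varphi(v_k)+O(\tau)R^2,$$

where

$$\varphi(v)=(v,1)^T(z_m-z_l)=\tfrac12R^2-(u_l-u_m)^T(v-u_m).$$

Suppose that $|l-m|\ge2$. By (12), $\varphi\ge R^2/6$ at $b_{m-1}$ and at $b_m$. By (14), $\varphi\ge R^2/12$ on $\Omega_m$. Also $G_k\ge1$, and $|F_l-F_m|\le R^2/32$ by (13).

Suppose that $l=m-1$. Then $F_l-F_m=\eta R^2/2$ and $\varphi(v)=\ell_{m-1}\nu_{m-1}^T(v-b_{m-1})$. Lemma 1(a), applied to both passages, gives $\varphi(v_k)\ge-O(\tau)R^2$.

Suppose that $l=m+1$. Then $F_l-F_m=-\eta R^2/2$. For $k$ in the wide passage, Lemma 1(b) gives $G_k\varphi(v_k)\ge(\eta-O(\tau))R^2$. For $k$ in the thin passage, $v_k$ is within $10\eta\ell_m$ of $b_{m-1}$, so $\varphi(v_k)\ge R^2/4$.

In each case $D(i,k)\ge(\eta/2-O(\tau))R^2$. Fix $\tau$ sufficiently small. Since $\|x_i-x_k\|+\ell_l\le CR$, this estimate and Step 2 prove (b). ∎

### 4.3 A long admissible path

Condition (13) allows a bounded path with edges of length $\omega$ to have at most $O(\omega^{-2})$ edges. In three dimensions this is attained by a Koch-type construction, a discrete form of the snowflake embeddings of Assouad [1]. Let $S$ be the reflection $Sv=v+(1-2e_1^Tv)e_1$.

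**Lemma 2.** *Let $d\ge3$ and $\omega=512^{-j}$, where $j\ge1$ is an integer. There is a finite admissible path with $\bar m>\omega^{-2}$, all $\ell_m\ge\omega$, and $\sum_{m=1}^{\bar m-1}\ell_m^2\le8/3$. Its first and last edges equal $e_1$, and $Sb_0=b_{\bar m-1}$.*

*Proof.* We work in $\mathbb R^3$. The *diamond* of a segment $[a,b]$ is the set

$$\big\{a+t(b-a)+w:\ 0\le t\le1,\ w\perp b-a,\ \|w\|\le\tfrac12\min(t,1-t)\|b-a\|\big\}.$$

The diamonds of two disjoint unit lattice edges are at distance at least $\frac12$. Those of two distinct edges with a common endpoint meet only there.

To *push* an edge by a height $h$ in a perpendicular direction is to replace it by the other three sides of a $1\times h$ rectangle. This adds $2h$ unit edges. Start with the straight lattice path from $0$ to $512e_1$. Push the 64 edges $[i,i+1]e_1$, $i=192,194,\dots,318$, by 64 in direction $e_2$. Taking every second edge on the 128 new long sides gives 4096 disjoint edges. Pushing these by heights between 0 and 64 in direction $e_3$ adds any even number of edges up to $2\cdot512^2$.

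We can therefore obtain a self-avoiding path $P_1$ with exactly $512^2$ edges. Its edges off the axis have first coordinate in $[192,320]$ and lie within distance 91 of the axis. So the diamond of every edge of $P_1$ lies in the diamond of $[0,512e_1]$.

Form $P_{i+1}$ from $512P_i$ by replacing each edge with a congruent lattice copy of $P_1$. By induction, $P_j$ is self-avoiding and has $512^{2j}$ edges. For $s<j$, it consists of pieces with $512^{2s}$ edges, each in the diamond of an edge of $512^sP_{j-s}$.

Let two vertices of $P_j$ be $T\ge3$ edges apart, and choose $s$ with $3\cdot512^{2s}\le T<3\cdot512^{2s+2}$. The vertices lie in pieces that are neither equal nor consecutive, so their distance is at least $512^s/2$. Their squared distance is thus at least $T/(12\cdot512^2)\ge2^{-22}T$. This bound is trivial for $T\le2$.

The path $\omega P_j$ runs from $0$ to $e_1$ in the diamond of $[0,e_1]$. Precede it by edges of lengths $1,\frac12,\dots,2\omega$, and follow it by edges of lengths $2\omega,\dots,\frac12,1$, all in direction $e_1$. Condition (13) extends to the whole path, since $\omega P_j$ lies in the slab $0\le e_1^Tu\le1$.

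For an edge of $\omega P_j$, (12) holds because all vertices are distinct points of $\omega\mathbb Z^3$, and $\|z\|^2-\nu^Tz\ge\frac12\|z\|^2$ for $z\in\mathbb Z^3\setminus\{0,\nu\}$. For an added edge of length $\ell$, it holds because the first coordinate of every other vertex is at distance at least $\ell/2$ from that edge. Finally, the sum of squares is at most $\frac13+1+\frac43$. ∎

## 5 On the complexity of QT-methods

We can now prove the main result.

**Theorem 1.** *For each $n\ge4$ there are constants $C_n$ and $\kappa_n$ with the following property. If $\kappa=L/\mu\ge\kappa_n$, there are $f\in\mathcal F_{\mu,L}$ and $x_0\in\mathbb R^n$ such that all QT-methods generate the same infinite sequence of iterates, and this sequence satisfies (2).*

*Proof.* Apply Proposition 3 to the path of Lemma 2, with $r=\rho/\delta$, where $0<\rho\le\min\{\delta\bar r,\frac12\}$ is chosen below. Then $K\ge\omega^{-2}$. Extend the trajectory by

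$$v_{K+k}=Sv_k,\qquad G_{K+k}=\rho G_k,\qquad\sigma_{K+k}=\rho^2\sigma_k\qquad(k\ge0).$$

The ratio at the junction is $G_K/G_{K-1}=r$. By (10), the slopes that (8) produces there are $V^+(W_{\bar m-1},-\eta e_1/(1-r))$. This is the image under $S$ of the initial simplex, so the extended sequence is rigid.

Let $\hat S$ be the linear involution with $\hat S(v,1)=(Sv,1)$. Then

$$g_{K+k}=\rho\hat Sg_k,\qquad s_{K+k}=\rho\hat S^Ts_k,\qquad D(K+i,K+k)=\rho^2D(i,k).\tag{17}$$

We claim that, for some $c'>0$ depending only on $n$,

$$D(i,k)\ge c'\big(\|x_i-x_k\|^2+\omega^2\|g_i-g_k\|^2\big)\qquad\text{for all }i,k.\tag{18}$$

By (17) and $\hat S^2=I$, it suffices to consider $\min(i,k)<K$. If both indices are less than $K$, (18) follows from Proposition 3(a) and (b).

Let $k<K\le i$. By (17), the quantities $\|x_i-x_K\|$, $\|g_i\|$ and $|f_i-f_K|$ are $O(\rho)$, uniformly in $\omega$. Proposition 3 gives $D(K,k)\ge c$ and $f_k-f_K\ge\eta/2$. Hence

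$$D(i,k)\ge c-O(\rho),\qquad D(k,i)\ge\eta/2-O(\rho).$$

Fix $\rho$ sufficiently small, depending only on $n$. Since all points and gradients are bounded, (18) follows.

The basis $(v_0,1),\dots,(v_{n-1},1)$ has condition number bounded independently of $\omega$, by Proposition 3(c). A linear change of variables therefore makes $g_0,\dots,g_{n-1}$ orthogonal while changing only the constant in (18). It preserves rigidity.

By (5), the data are interpolated by a function with condition number at most $C'\omega^{-2}$, where $C'$ depends only on $n$. Choose the smallest $\omega=512^{-j}$ with $C'\omega^{-2}\le\kappa$. This is possible for $\kappa\ge\kappa_n:=512^2C'$, and it gives $\omega^2\le\kappa_n/\kappa$. A positive multiple of the interpolant belongs to $\mathcal F_{\mu,L}$. By Proposition 2, every QT-method follows the trajectory.

Since $g_k\to0$, we have $f_k\to f_*$, and so $f_{K+k}-f_*=\rho^2(f_k-f_*)$. Proposition 3(d) and Lemma 2 give $f_0-f_K\le3(f_{K-1}-f_K)$. Hence $f_k-f_*\ge\frac13(f_0-f_*)$ for $k<K$. For all $k$, it follows that

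$$f_k-f_*\ge\tfrac13\,\rho^{2k/K}(f_0-f_*).$$

As $1/K\le\kappa_n/\kappa$, this is (2) with $C_n=2\kappa_n\log(1/\rho)$. ∎

Note that Theorem 1 also excludes the accelerated rate $O(1/k^2)$ for smooth convex functions. Given $k\ge\kappa_n$, take $\kappa=k$. Since $f_0-f_*\ge\frac\mu2\|x_0-x_*\|^2$, where $x_*$ is the minimizer, we obtain

$$f_k-f_*\ge\frac{e^{-C_n}}6\cdot\frac{L\|x_0-x_*\|^2}{k}.$$

The order of the bound in Theorem 1 is attained by the scaled BFGS update of Cheng and Li [3]. The proof uses the potential of Byrd and Nocedal [2].

**Proposition 4.** *The exact linesearch method with $B_0=I$ and*

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{\|y_k\|^2}$$

*is a QT-method. For every $f\in\mathcal F_{\mu,L}$, it satisfies $f_k-f_*\le(1-1/\kappa)^k(f_0-f_*)$.*

*Proof.* The matrices are positive definite because $s_k^Ty_k>0$, and Proposition 1 applies. Put $\vartheta_j=g_j^TB_j^{-1}g_j$. With exact linesearch,

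$$\operatorname{tr}B_{j+1}-\operatorname{tr}B_j=1-\frac{\|g_j\|^2}{\vartheta_j},\qquad\frac{\det B_{j+1}}{\det B_j}=\frac{\vartheta_j}{\|y_j\|^2}.$$

Using $1-t\le-\log t$, we obtain

$$0\le\operatorname{tr}B_k-n-\log\det B_k\le\sum_{j<k}\log\frac{\|y_j\|^2}{\|g_j\|^2}.$$

We have $\|y_j\|^2\le2L\,D(j,j+1)=2L(f_j-f_{j+1})$ and $\|g_j\|^2\ge2\mu(f_j-f_*)$. Put $t_j=(f_{j+1}-f_*)/(f_j-f_*)$. The geometric mean of the numbers $1-t_j$, $j<k$, is then at least $1/\kappa$. By the inequality between arithmetic and geometric means, that of the $t_j$ is at most $1-1/\kappa$. ∎

Without smoothness, QT-methods need not converge to the solution, even when they never visit a point of nondifferentiability.

**Theorem 2.** *For each $n\ge2$ there are a strongly convex function $f:\mathbb R^n\to\mathbb R$ and a point $x_0$ such that all QT-methods generate the same iterates, $f$ is quadratic near each iterate, and the iterates converge to a point that does not minimize $f$.*

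*Proof.* The infinite path $u_m=-2^{1-m}e_1$ is admissible. Apply Proposition 3 with $r=0$. By (a), $x_k\to0$. For $0<\mu\le c$, define

$$f(x)=\sup_k\Big\{f_k+g_k^T(x-x_k)+\frac\mu2\|x-x_k\|^2\Big\}.$$

This function is finite and strongly convex. At $x_i$, every term with $k\ne i$ is at most $f_i-\frac12D(i,k)$. By Proposition 3(b), these gaps are bounded below uniformly in $k$. The terms are uniformly Lipschitz on bounded sets, so $f$ equals the $i$th term near $x_i$.

Since $G_k\ge1$, we can take $\mu$ so small that the last partial derivative of every term at $0$ is at least $\frac12$. Then $f(-te_n)\le f(0)-t/2+\mu t^2/2$ for $t>0$, so $0$ is not a minimizer. Make $g_0,\dots,g_{n-1}$ orthogonal by a linear change of variables, and apply Proposition 2. ∎

## 6 Preconditioning

So far the initial matrix has been the identity. For a symmetric positive definite matrix $M$, define a *QT-method with preconditioner $M$* by using preconditioned CG in property 1 of Definition 2. Proposition 1 then holds with $B_0=M$, since (4) gives $Mp_k\in\operatorname{span}\{g_0,\dots,g_k\}$.

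**Proposition 5.** *For every $M$, Theorems 1 and 2 hold for the QT-methods with preconditioner $M$, with the same constants. For the positive definite updates that satisfy (4) with $B_0=M$, Theorem 1 holds in every dimension $n\ge4$ with the constants $C_4$ and $\kappa_4$.*

*Proof.* Rotate the example so that the orthogonal vectors $g_0,\dots,g_{n-1}$ are eigenvectors of $M$. The preconditioned CG direction is a multiple of

$$-\sum_{j\le k}\frac{M^{-1}g_j}{g_j^TM^{-1}g_j},$$

which then equals (3) for $k\le n-1$. The proof of Proposition 2 is otherwise unchanged.

For the second statement, let $E$ be the span of four orthonormal eigenvectors of $M$. Place the four-dimensional example on $E$, add $\frac\mu2\operatorname{dist}(x,E)^2$, and start in $E$. By (4) and induction, each $B_k$ maps $E$ onto itself, and all iterates and g radients lie in $E$. The restrictions to $E$ satisfy (4), so the method acts there as a QT-method in four variables with preconditioner $M|_E$. ∎

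## 7 Conclusion

For each fixed $n\ge4$, large $\kappa$ and small $\varepsilon$, the optimal worst-case complexity of QT-methods on $\mathcal F_{\mu,L}$ is $\Theta(\kappa\log(1/\varepsilon))$. No rule for the free parameter of [10] gives acceleration, and neither does a higher update rank, more memory or another initial matrix.

Exact linesearch is not responsible for this, since there are accelerated methods built from exact one-dimensional searches [19]. An accelerated exact linesearch method that starts out as CG must give up property 2 of Definition 2. It must have states from which it does not minimize a quadratic in $n$ steps, for example because of a restart or an auxiliary sequence.

The result has limits. The function in Theorem 1 is only asserted to have a Lipschitz gradient, so there is no conflict with superlinear convergence under a Lipschitz Hessian [12, 20]. The constants come from a compactness argument and have not been estimated. We have not determined the smooth complexity for $n=2$ or $n=3$, and we have not treated inexact linesearch.

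## References

[1] P. Assouad, Plongements lipschitziens dans $\mathbb R^n$, *Bull. Soc. Math. France* 111 (1983).

[2] R. H. Byrd and J. Nocedal, A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, *SIAM J. Numer. Anal.* 26 (1989).

[3] W. Y. Cheng and D. H. Li, Spectral scaling BFGS method, *J. Optim. Theory Appl.* 146 (2010).

[4] W.-L. Chow, Über Systeme von linearen partiellen Differentialgleichungen erster Ordnung, *Math. Ann.* 117 (1939).

[5] Y.-H. Dai, Convergence properties of the BFGS algorithm, *SIAM J. Optim.* 13 (2002).

[6] S. Das Gupta, R. M. Freund, X. A. Sun and A. Taylor, Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses, arXiv:2301.01530.

[7] L. Ding, Q. Jin, J. Yang and B. Zhou, On the complexity of BFGS method for smooth convex optimization without strong convexity, arXiv:2608.16009.

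[8] L. C. W. Dixon, Quasi-Newton algorithms generate identical points, *Math. Program.* 2 (1972).

[9] H. Edelsbrunner and R. Seidel, Voronoi diagrams and arrangements, *Discrete Comput. Geom.* 1 (1986).

[10] A. Forsgren and T. Odland, On exact linesearch quasi-Newton methods for minimizing a quadratic function, *Comput. Optim. Appl.* 69 (2018).

[11] H. Y. Huang, Unified approach to quadratically convergent algorithms for function minimization, *J. Optim. Theory Appl.* 5 (1970).

[12] Q. Jin, R. Jiang and A. Mokhtari, Non-asymptotic global convergence rates of BFGS with exact line search, arXiv:2404.01267.

[13] T. G. Kolda, D. P. O'Leary and L. Nazareth, BFGS with update skipping and varying memory, *SIAM J. Optim.* 8 (1998).

[14] A. J. Krener, A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems, *SIAM J. Control* 12 (1974).

[15] B. Liu, C. Li and Z. Wen, The minimum Q-order of BFGS with exact line search is one, arXiv:2609.00596.

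[16] W. F. Mascarenhas, The BFGS method with exact line searches fails for non-convex objective functions, *Math. Program.* 99 (2004).

[17] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[18] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[19] Yu. Nesterov, A. Gasnikov, S. Guminov and P. Dvurechensky, Primal-dual accelerated gradient methods with small-dimensional relaxation oracle, *Optim. Methods Softw.* 36 (2021).

[20] J. Nocedal and S. J. Wright, *Numerical Optimization*, 2nd ed., Springer, 2006.

[21] S. S. Oren and D. G. Luenberger, Self-scaling variable metric (SSVM) algorithms, Part I, *Management Sci.* 20 (1974).

[22] M. J. D. Powell, Nonconvex minimization calculations and the conjugate gradient method, *Lecture Notes in Math.* 1066, Springer, 1984.

[23] P. K. Rashevskii, Any two points of a totally nonholonomic space may be connected by an admissible line (in Russian), *Uch. Zap. Ped. Inst. im. Liebknechta* 2 (1938).

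[24] A. B. Taylor, J. M. Hendrickx and F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, *Math. Program.* 161 (2017).

[25] Y. Xie, BFGS on convex nonsmooth functions: convergence and failure, arXiv:2611.39599.

[26] J. Xu and J. Hu, A counterexample to a three-step convergence bound for BFGS with exact line search, arXiv:2611.02719.
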